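# Sharp Bounds for Sparsity Pattern Recovery with Known Ordered Amplitudes from Quantized Gaussian Projections at Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Wimalajeewa and Varshney, the $K$ non-zero amplitudes of a signal of length $N$ are placed on the unknown support from left to right. We show that their order affects the number of measurements needed to find the support, and we determine by how much. We assume known amplitudes, a Gaussian matrix, a fixed quantizer, a fixed finite signal-to-noise ratio (SNR), a fixed Gaussian link to the decoder, and $K\to\infty$ with $K\le N/2$. For every amplitude sequence we give necessary and sufficient conditions for vanishing error probability that agree within an arbitrarily small fraction of the number of measurements.

Reordering the amplitudes changes this number by at most a factor of two, and the factor is attained. Under linear sparsity, equal amplitudes have threshold $8K\log N/J$, where $J$ is the Fisher information of one measurement. An alternating perturbation of vanishing relative size lowers the threshold to $4K\log N/J$, and no amplitude sequence of the same energy does better. Under linear sparsity, an efficient decoder attains the limit for every amplitude sequence.

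## I. INTRODUCTION

Sparsity pattern recovery asks for the positions of the $K$ non-zero entries of a vector in $\mathbb R^N$. Wimalajeewa and Varshney [1] studied it when $M$ noisy random projections are quantized and sent to the decoder over a Gaussian channel. Their sufficient condition for the maximum likelihood (ML) decoder comes from the union and Bhattacharyya bounds.

Their signal model has an unusual feature. The $i$-th entry of a known mean vector $\mu$ belongs to the $i$-th position of the support. A position shared by two supports can therefore carry two different amplitudes, as the correlation formula in [1, Prop. 2] shows. The union bound in [1] nevertheless groups supports by overlap alone.

The order matters for a simple reason. If a decoder drops one position and adds another far away, every amplitude in between moves to a neighboring position of the support. This costs nothing when the amplitudes are equal, and it can cost a great deal when they oscillate. We quantify this effect and use it to find how far the bound of [1] can be improved.

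### A. Related work

For unquantized measurements, scaling laws appear in [2], [3]. Jin, Kim and Rao [4] found the exact constant for fixed $K$ through an analogy with the multiple access channel.

The closest general results are those of Scarlett and Cevher [5]. They assume a permutation-invariant law for the amplitudes, which excludes the effect studied here. For exact recovery from 1-bit measurements, their matching constants concern bounded $K$ at low SNR. Mazumdar and Sangwan [6] treat noisy 1-bit measurements of binary vectors, with bounds up to constant factors. The boundary $\sqrt{2\log K}+\sqrt{2\log N}$, which arises below for equal amplitudes, is known in the Gaussian sequence model [7].

Order has been used in other ways. In [9], known powers are attached to the $N$ coordinates rather than to ranks within the support. Order-preserving embeddings appear in the unlabeled sampling problem of [10].

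Several of our tools are borrowed:

- The information density test comes from [5], and the use of Fano's inequality with part of the support revealed follows [4], [5].
- Restricting a union bound to typical candidates is a classical coding technique. Our function $\psi$ inverts the reliability function of orthogonal signals [12].
- The role of runs in counting deletions goes back to Levenshtein [11].
- Our efficient decoder uses the linear estimator of [13], a one-step correction [14], and sample splitting as in [8].

### B. Contribution and summary of the main results

The following statements hold under the assumptions of Section II. In particular, the amplitudes are known, and the SNR and quantizer are fixed.

1) Lemma 2 shows that, for every real amplitude sequence, errors in $\ell$ positions are controlled by the $\ell$-th power of a sum over errors in one position. This is the main new tool.

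2) Theorems 1 and 3 give matching sufficient and necessary conditions for every amplitude sequence. They cover all $K\to\infty$ with $K\le N/2$, and any fixed link noise.

3) Theorem 2 attains the limit in $O(MN)$ operations when $N=O(K)$. In this setting it closes the gap between optimal and tractable decoding raised in [1].

4) Theorem 4 evaluates the conditions.

   a) It gives a lower bound valid for all amplitude sequences, which alternating signs attain.

   b) It expresses the threshold through run lengths when the magnitudes are asymptotically equal.

   c) It shows that order is worth at most a factor of two.

### C. Organization and notation

Section II describes the model. Sections III and IV contain the sufficient and necessary conditions, and Section V evaluates them. Section VI concludes, and the longer proofs are in the appendices.

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $e_n$ is a coordinate vector. The Gaussian tail function is $Q$. Positive constants $c,C$ may depend on the channel and on fixed tolerances, but not on $N,K,M$ or $\mu$.

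## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

A *profile* is a known unit vector $\mu\in\mathbb R^K$ with no zero entry. Put $\mu_{\min}=\min_i|\mu_i|$, so that $\mu_{\min}^2\le1/K$. The support $\mathcal U=\{u_1<\dots<u_K\}$ is a uniformly random $K$-subset of $[N]$, and the signal is
$$s=s_{\mathcal U}=\sum_{i=1}^K\mu_ie_{u_i}.$$
We call $i$ the *rank* of $u_i$. For $m\in[M]$ the decoder observes $\phi_m\sim\mathcal N(0,I_N)$ and
$$r_m=q(\langle\phi_m,s\rangle+\sigma_vv_m)+\sigma_wv'_m .\tag{1}$$
The noises $v_m,v'_m$ are standard normal, and the support, rows and noises are independent. The quantizer has $q(y)=l$ for $\tau_l\le y<\tau_{l+1}$, where $-\infty=\tau_0<\dots<\tau_L=\infty$. After rescaling, this is the model of [1] with amplitude variance $\sigma_s^2=0$ and SNR $1/\sigma_v^2$.

**Standing assumptions.** The integer $L\ge2$, the thresholds, $\sigma_v>0$ and $\sigma_w\ge0$ are fixed. Limits are taken along any sequence of problems with $K\to\infty$ and $B:=N/K\ge2$. The profile may vary arbitrarily along the sequence.

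Let $p(r|t)$ be the density or mass function of $r_m$ given $\langle\phi_m,s\rangle=t$. Put $h(t,r)=\log p(r|t)$ and $S=\partial_th$. Let $X=X_0+X_1$, with independent centered Gaussian summands of variances $1-\alpha$ and $\alpha$, and let $R\sim p(\cdot|X)$. Define the Fisher information and the conditional mutual information
$$J=\mathbb E\,S(X,R)^2,\qquad I(\alpha)=I(X_1;R\mid X_0).$$

**Lemma 1.** *We have $0<J<\infty$ and $I(1)>0$. The function $I$ is nondecreasing, and $\alpha I(1)\le I(\alpha)\le\alpha J/2$.*

*Proof:* See Appendix A. ∎

### B. Error metric and the ML decoder

The log-likelihood and its gradient in the signal are
$$\Lambda(\mathcal U)=\sum_mh(\langle\phi_m,s_{\mathcal U}\rangle,r_m),\qquad g(\mathcal U)=\sum_mS(\langle\phi_m,s_{\mathcal U}\rangle,r_m)\,\phi_m .$$
The ML decoder maximizes $\Lambda$. Its error probability $P_{err}$, averaged over the support, matrix and noise, is the smallest among all decoders.

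We call $M^*$ a *threshold* if the following holds for every fixed $\epsilon>0$: $P_{err}\to0$ when $M\ge(1+\epsilon)M^*$, and $\liminf P_{err}>0$ when $M\le(1-\epsilon)M^*$.

## III. SUFFICIENT CONDITIONS FOR SUPPORT RECOVERY WITH ORDERED AMPLITUDES

### A. A union bound that accounts for order

For a candidate $\mathcal U'=\{u'_1<\dots<u'_K\}$, define the deleted ranks, the inserted ranks and the mismatch by
$$\mathcal D=\{i:u_i\notin\mathcal U'\},\qquad\mathcal I=\{j:u'_j\notin\mathcal U\},\qquad\Gamma=\sum_{(i,j):\,u_i=u'_j}(\mu_i-\mu_j)^2 .$$
Then $|\mathcal D|=|\mathcal I|$, and
$$\|s_{\mathcal U'}-s_{\mathcal U}\|^2=\sum_{i\in\mathcal D}\mu_i^2+\sum_{j\in\mathcal I}\mu_j^2+\Gamma.\tag{2}$$
Put
$$V_i=\sum_{k=2}^i(\mu_k-\mu_{k-1})^2,\qquad\mathcal Q_\lambda(w)=\sum_{i,j=1}^Kw_iw_j\,e^{-\lambda|V_i-V_j|/8}.$$
A *single move* has $\mathcal D=\{i\}$ and $\mathcal I=\{j\}$. Its mismatch is $|V_i-V_j|$.

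We use two facts about such quadratic forms. First, the kernel $e^{-|x-y|}$ is positive semidefinite, so
$$\mathcal Q_\lambda(w+w')\le2\mathcal Q_\lambda(w)+2\mathcal Q_\lambda(w').\tag{3}$$
Second, given real numbers $x_i$, partition the ranks into blocks $\mathcal B$ according to $\lfloor x_i\rfloor$, and write $w(\mathcal B)=\sum_{i\in\mathcal B}w_i$. For $w\ge0$ and $c>0$,
$$e^{-c}\sum_{\mathcal B}w(\mathcal B)^2\le\sum_{i,j}w_iw_je^{-c|x_i-x_j|}\le\Big(1+\frac2{1-e^{-c}}\Big)\sum_{\mathcal B}w(\mathcal B)^2.\tag{4}$$
The left inequality keeps only pairs within a block. For the right one, blocks whose labels differ by $k$ are at distance at least $k-1$, and $2w(\mathcal B)w(\mathcal B')\le w(\mathcal B)^2+w(\mathcal B')^2$.

**Lemma 2.** *For every profile, all positive weights $w_i$, every $\lambda>0$ and every $\ell\ge1$,*
$$\mathbb E_{\mathcal U}\sum_{\mathcal U':\,|\mathcal I|=\ell}e^{-\lambda\Gamma/8}\prod_{i\in\mathcal D}w_i\prod_{j\in\mathcal I}w_j\ \le\ \big(120\,B\,\mathcal Q_\lambda(w)\big)^\ell .$$

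*Proof:* Read $\mathcal U\cup\mathcal U'$ from left to right. Write C for a common position, D for a position only in $\mathcal U$, and I for a position only in $\mathcal U'$. The summand depends only on the resulting word. Each word comes from $\binom N{K+\ell}\le B^\ell\binom NK$ pairs of supports. It therefore suffices to bound the sum over words by $(120\,\mathcal Q_\lambda(w))^\ell$.

Call the letters D and I *edits*, and fix their relative order, for which there are at most $4^\ell$ choices. Let $i_t$ be the rank of the $t$-th edit in the support that contains it. Let $o_t$ count the edits of the same kind among the first $t$. Exactly $i_t-o_t$ letters C precede edit $t$, so the words correspond to the sequences with
$$0\le i_1-o_1\le\dots\le i_{2\ell}-o_{2\ell}\le K-\ell .$$
The mismatch between edits $t$ and $t+1$ depends only on $(i_t,i_{t+1})$. The sum over these words thus has the form
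$$\Sigma=\sum_{i_1,\dots,i_{2\ell}}\ \prod_{t=1}^{2\ell}w_{i_t}\prod_{t=0}^{2\ell}A_t ,$$
where $A_t\in[0,1]$ depends only on $(i_t,i_{t+1})$ and vanishes if the corresponding inequality fails. The end factors $A_0$ and $A_{2\ell}$ depend on one rank each.

We first show that an edit is nearly pinned by its neighbors. Fix the neighbors of edit $t$, and let $\Gamma(i)$ be the mismatch on its two adjacent stretches when $i_t=i$. Suppose the edit is a D; the other case is symmetric. Changing $i_t$ from $i$ to a larger allowed value $i'$ lowers by one the $\mathcal U$-ranks $i+1,\dots,i'$ of certain common positions. Their $\mathcal U'$-ranks do not change. Since $(\mu_k-z)^2+(\mu_{k-1}-z)^2\ge\frac12(\mu_k-\mu_{k-1})^2$ for every $z$,
$$\Gamma(i)+\Gamma(i')\ge\tfrac12|V_i-V_{i'}| .$$
If $i_*$ minimizes $\Gamma(\cdot)$, it follows that $\Gamma(i)\ge\frac14|V_i-V_{i_*}|$.

Form blocks from $x_i=\lambda V_i/8$. Let $W_i$ be the weight of the block containing $i$, and put $\pi_i=w_i/W_i$. Each block has $\pi$-mass one. Hence, whatever the neighbors of edit $t$ are,
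$$\sum_{i_t}\pi_{i_t}A_{t-1}A_t\le1+2\sum_{k\ge0}e^{-k/4}<11.\tag{5}$$
By the Cauchy–Schwarz inequality, $\Sigma^2\le\Sigma_{\rm odd}\Sigma_{\rm even}$, where
$$\Sigma_{\rm odd}=\sum_{i_1,\dots,i_{2\ell}}\prod_t\pi_{i_t}\prod_tA_t\prod_{t\text{ odd}}W_{i_t}^2$$
and $\Sigma_{\rm even}$ is defined likewise. In $\Sigma_{\rm odd}$, bound $A_0$ by one and fix the odd-numbered ranks. The sum over the even-numbered ranks factors into $\ell$ sums of the form (5). Therefore, by (4),
$$\Sigma_{\rm odd}\le\Big(11\sum_i\pi_iW_i^2\Big)^\ell=\Big(11\sum_{\mathcal B}w(\mathcal B)^2\Big)^\ell\le\big(11e\,\mathcal Q_\lambda(w)\big)^\ell .$$
The same bound holds for $\Sigma_{\rm even}$, and $44e<120$. ∎

### B. Performance of the ML decoder

Two quantities govern recovery. Let $E_\ell$ be the sum of the $\ell$ smallest values of $\mu_i^2$. The first quantity is a multiple access bound of the kind found in [4], [5], and it ignores order:
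$$M_0=\max_{1\le\ell\le K}\frac{\ell\log B}{I(E_\ell)} .$$
For the second, let $\kappa(\theta)=\frac14\big(\theta^2+(1-\theta)^2\big)$, which decreases from $\frac14$ to $\frac18$ on $[0,\frac12]$. Define
$$\Xi(\lambda)=\min_{\theta\in[0,1/2]^K}\Big\{\sum_{i:\,\theta_i<1/2}e^{-\lambda\theta_i^2\mu_i^2/2}+B\,\mathcal Q_\lambda(w)\Big\},\qquad w_i=e^{-\lambda\kappa(\theta_i)\mu_i^2}.\tag{6}$$
The minimum exists by lower semicontinuity, and $\Xi$ is nonincreasing.

To interpret (6), suppose that a candidate is rejected when its $i$-th entry appears weakened by more than a fraction $\theta_i$. The value $\theta_i=\frac12$ means that no test is made. The first term bounds the chance of rejecting the true support, and the second accounts for the single moves that survive.

**Theorem 1.** *Under the standing assumptions, suppose that for some fixed $\epsilon\in(0,1)$,*
$$(1-\epsilon)M\ge M_0\ \text{ eventually},\qquad\Xi\big((1-\epsilon)MJ\big)\to0 .$$
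*Then $P_{err}\to0$.*

*Proof:* See Appendix B. ∎

### C. Linear sparsity regime and an efficient decoder

When $N=O(K)$, the criterion reduces to the sum
$$Z(\lambda)=\sum_{i,j=1}^K\exp\Big(-\frac\lambda8\big[\mu_i^2+\mu_j^2+|V_i-V_j|\big]\Big).$$
Taking every $\theta_i=\frac12$ gives $\Xi\le BZ$. Splitting the ranks according to whether the minimizing $\theta_i$ equals $\frac12$, and using (3), gives $Z\le2\Xi+2\Xi^2$. So $\Xi\to0$ if and only if $Z\to0$.

Put $M_1=\lceil M^{2/3}N^{1/3}\rceil$ and consider the following decoder.

1. Let $\hat s$ be the unit vector in the direction of $\sum_{m\le M_1}r_m\phi_m$.
2. Compute $\displaystyle\tilde s=\hat s+\frac1{(M-M_1)J}\sum_{m>M_1}S(\langle\phi_m,\hat s\rangle,r_m)\,\phi_m$.
3. Output the support $\mathcal U'$ that maximizes $\langle\tilde s,s_{\mathcal U'}\rangle$.

Step 3 is solved by the recursion $A(n,k)=\max\{A(n-1,k),\,A(n-1,k-1)+\mu_k\tilde s_n\}$. The total cost is $O((M+K)N)$ arithmetic operations and at most $M$ evaluations of $S$.

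**Theorem 2.** *Under the standing assumptions, suppose that $N=O(K)$ and $Z((1-\epsilon)MJ)\to0$ for some fixed $\epsilon\in(0,1)$. Then the error probability of this decoder tends to zero.*

*Proof:* See Appendix C. ∎

## IV. NECESSARY CONDITIONS FOR SUPPORT RECOVERY WITH ORDERED AMPLITUDES

Both conditions of Theorem 1 are needed, whichever decoder is used.

**Theorem 3.** *Under the standing assumptions, suppose that $P_{err}\to0$. Then for every fixed $\epsilon>0$,*
$$(1+\epsilon)M\ge M_0\ \text{ eventually},\qquad\Xi\big((1+\epsilon)MJ\big)\to0 .$$

*Proof:* See Appendix D. ∎

In particular, when $N=O(K)$, the efficient decoder is reliable with $(1+\epsilon)M$ measurements whenever some decoder is reliable with $M$.

## V. EXPLICIT THRESHOLDS

For $x,y\ge0$ define
$$\psi(x,y)=\begin{cases}2(\sqrt x+\sqrt y)^2,&x\le y,\\4(x+y),&x\ge y.\end{cases}$$
The *runs* of a profile are the level sets of $i\mapsto\lfloor KV_i\log N\rfloor$. When $\mu_i=\pm K^{-1/2}$, these are the usual runs of equal signs. Let $K_\rho$ be the number of ranks that lie in runs of length at least $\rho$.

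**Theorem 4.** *Under the standing assumptions, the following hold.*

*(a) For every profile, $P_{err}\to0$ requires $M\ge(1-o(1))M_{\rm opt}$, where*
$$M_{\rm opt}=K\max\Big\{\frac{\log(N/K)}{I(1)},\ \frac{\psi(\log K,\log(N/K))}J\Big\}.$$

*(b) If $\max_i|K\mu_i^2-1|\to0$, then a threshold is*
$$M^*=K\max\Big\{\frac{\log(N/K)}{I(1)},\ \frac\Psi J\Big\},\qquad\Psi=\max_{\rho\in[K]:\,K_\rho\ge1}\psi\Big(\log K_\rho,\ \log\frac{\rho N}K\Big).$$
*In particular, $\mu_i=(-1)^iK^{-1/2}$ attains $M_{\rm opt}$.*

*(c) If $P_{err}\to0$ for $\mu$ with $M$ measurements, then for every fixed $\epsilon>0$ the same holds for every rearrangement of $\mu$ with $\lceil(2+\epsilon)M\rceil$ measurements.*

*Proof:* See Appendix E. ∎

*The factor two is attained.* Let $N=O(K)$ with $K$ even, and put $\gamma=(\log N)^{-1/2}$. Take $K/2$ copies of each of the values
$$\frac{1\pm\gamma}{\sqrt{K(1+\gamma^2)}} .$$
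They are positive, and their ratio tends to one. Every change of value starts a new run. By part (b), the sorted arrangement has threshold $8K\log N/J$, as do equal amplitudes. The alternating arrangement has threshold $4K\log N/J$. Runs of common length $K^{\beta+o(1)}$ give $4(1+\beta)K\log N/J$.

*Comparison with [1].* Take equal amplitudes and $\sigma_w=0$. Supports with overlap $t$ are at squared distance $d^2=2(K-t)/K$. By Lemma 3(i) below, the coefficient in [1, Thm. 1] satisfies $\log(1/\bar a_{t,L})=Jd^2/8+O(d^3)$. The term $t=K-1$ of that bound is therefore $(4+o(1))K\log(KN)/J$.

Under linear sparsity, terms with $d\le\delta$ exceed this by a factor of at most $1+O(\delta)$, and the others are $O(K)$. The bound of [1] is thus asymptotic to $8K\log N/J$. Its order at fixed SNR is $N\log N$, as [3] already requires, rather than the order $N$ stated in [1].

Theorem 4 now shows that, under linear sparsity, this bound is exact for equal amplitudes. It can be halved by the choice of profile, and it cannot be lowered further.

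For $K=N^{\vartheta+o(1)}$, the table lists the coefficients of $K\log N/J$. The threshold is the larger of the listed term and $K\log(N/K)/I(1)$.

| $\vartheta$ | Term $t=K-1$ in [1] | Equal amplitudes | Best profile |
|---|---|---|---|
| general | $4(1+\vartheta)$ | $2(1+\sqrt\vartheta)^2$ | $\psi(\vartheta,1-\vartheta)$ |
| 1/4 | 5 | 4.50 | 3.73 |
| 1/2 | 6 | 5.83 | 4 |
| 3/4 | 7 | 6.96 | 4 |
| 1 | 8 | 8 | 4 |

*Remark 1:* Part (a) extends to the random amplitudes $\mathcal N(\mu,\sigma_s^2I_K)$ of [1], normalized by $\|\mu\|^2+K\sigma_s^2=1$. Their squared norm has variance $O(1/K)$. If the average error vanishes, there are therefore realizations with no zero entry, norm tending to one, and vanishing conditional error. Normalizing them multiplies the thresholds and $\sigma_v$ by $1+o(1)$. The constants in our proofs are uniform under this change, and $J$ and $I(1)$ vary continuously, so part (a) applies.

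## VI. CONCLUSIONS

For known amplitudes at fixed SNR, the number of quantized Gaussian projections needed for support recovery is determined by $M_0$ and $\Xi$. Order enters only through the cumulative squared increments $V_i$. It is worth up to a factor of two, and under linear sparsity a vanishing perturbation earns the whole factor with efficient decoding.

Our converse keeps the error probability away from zero, but does not show that it tends to one. We have not treated growing SNR, achievability with random amplitudes, or efficient decoding when $K=o(N)$.

## APPENDIX A

*Regularity of the channel.* Each cell probability $P_l(t)=\Pr(q(t+\sigma_vv)=l)$ is at least $e^{-C(1+t^2)}$. Given that cell, the probability of $|v|>z$ is thus at most $2e^{C(1+t^2)-z^2/2}$. So the conditional $k$-th absolute moment of $v$ is at most $C(1+|t|)^k$ for $k\le3$. Differentiating the Gaussian density gives $|P_l^{(k)}|\le C(1+|t|)^kP_l$.

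The function $p(r|\cdot)$ is a nonnegative combination of the $P_l$. Also, $e^{t^2/(2\sigma_v^2)}p(r|t)$ is the Laplace transform of a positive measure, and so is log-convex. Uniformly in $r$, we obtain
$$|\partial_t^kh|\le C(1+|t|)^k\quad(k=1,2,3),\qquad\partial_t^2h\ge-\sigma_v^{-2}.\tag{7}$$
Differentiating $\int p(r|t)\,dr=1$ gives
$$\mathbb E[S|X]=0,\qquad\mathbb E[\partial_tS|X]=-\mathbb E[S^2|X]=:-j(X).\tag{8}$$
If $X=\langle\phi,s\rangle$, then decomposing any vectors $b,b'$ along $s$ and $s^\perp$ gives
$$\mathbb E[j(X)\langle\phi,b\rangle\langle\phi,b'\rangle]=J\langle b,b'\rangle+\langle b,s\rangle\langle b',s\rangle\,\mathbb E[j(X)(X^2-1)].\tag{9}$$

*Proof of Lemma 1:* The mean $\mathbb E[R|X=t]=\sum_{l=1}^{L-1}Q((\tau_l-t)/\sigma_v)$ is strictly increasing. Hence $t\mapsto p(\cdot|t)$ is injective, and $J$, $I(1)$ and $\mathbb E[RX]$ are positive. Finiteness of $J$ follows from (7), and monotonicity of $I$ from the chain rule.

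Write $X$ as a sum of $n$ iid Gaussians $Y_k$. Then
$$I(k/n)-I((k-1)/n)=I(Y_k;R,Y_{k+1},\dots,Y_n),$$
which is nonincreasing in $k$ by exchangeability. Thus $I(k/n)\ge(k/n)I(1)$, and monotonicity extends this to all $\alpha$.

The Gaussian logarithmic Sobolev inequality [15] states that $\operatorname{Ent}f(X_1)\le\frac\alpha2\mathbb E[f'(X_1)^2/f(X_1)]$ for smooth $f>0$. Apply it to $f=p(r|X_0+\cdot)$, integrate over $r$, and average over $X_0$. This gives $I(\alpha)\le\alpha J/2$. ∎

For $T\subseteq[K]$, put $\alpha_T=\sum_{i\in T}\mu_i^2$ and $p_T(r|t)=\mathbb E\,p(r|t+\sqrt{\alpha_T}\,v)$. Define the information density
$$\imath_T(\mathcal U)=\sum_m\log\frac{p(r_m\mid\langle\phi_m,s_{\mathcal U}\rangle)}{p_T\big(r_m\mid\sum_{i\notin T}\mu_i\phi_{m,u_i}\big)} .$$

**Lemma 3.** *Condition on the true support $\mathcal U$.*

*(i) Let $0<d\le\delta$, with $\delta$ sufficiently small. Let $\Delta,b,b'$ have norms at most $d$, and inner products with $s$ at most $\delta d$ in absolute value. For one measurement $(\phi,R)$, put $X=\langle\phi,s\rangle$, $D=\langle\phi,\Delta\rangle$ and*
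$$H=\tfrac12[h(X+D,R)-h(X,R)]+S(X,R)\langle\phi,b\rangle+S(X+D,R)\langle\phi,b'\rangle .$$
*Then*
$$\log\mathbb Ee^H=J\big[-\tfrac18\|\Delta\|^2+\tfrac12\langle\Delta,b-b'\rangle+\tfrac12\|b+b'\|^2\big]+O(\delta d^2).$$

*(ii) For each $\eta>0$ there are $\delta,c>0$ with the following property. If $\Delta=s_{\mathcal U'}-s$ has norm $d\le\delta$, then with probability at least $1-e^{-cM}$,*
$$\Lambda(\mathcal U')-\Lambda(\mathcal U)\ge\langle g(\mathcal U),\Delta\rangle-(1+\eta)MJd^2/2 .$$

*(iii) For each $\eta>0$ there is $c>0$ such that $\Pr\big(\imath_T(\mathcal U)<M(I(\alpha_T)-\eta)\big)\le e^{-cM}$ for every $T$.*

*Proof:* (i) Put $D_1=\langle\phi,b\rangle$, $D_2=\langle\phi,b'\rangle$ and $\nu=1+|X|+(|D|+|D_1|+|D_2|)/d$. Then $\mathbb Ee^{c\nu^2}\le C$. With derivatives evaluated at $(X,R)$, let
$$H_1=S\cdot(D/2+D_1+D_2),\qquad H_2=\partial_tS\cdot(D^2/4+DD_2).$$
By (7), $H$ and $H_1$ are $O(d\nu^2)$, while $H-H_1=O(d^2\nu^4)$ and $H-H_1-H_2=O(d^3\nu^6)$. Therefore
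$$e^H=1+H_1+H_2+\tfrac12H_1^2+O(d^3\nu^6e^{Cd\nu^2}).$$
For small $\delta$, (8) gives
$$\mathbb Ee^H=1+\mathbb E\,j(X)\big[-\tfrac18D^2+\tfrac12D(D_1-D_2)+\tfrac12(D_1+D_2)^2\big]+O(d^3).$$
Apply (9) and take logarithms.

For (ii) and (iii) we use one Chernoff bound. If $\mathbb E[Y^2e^{t_0Y_+}]\le C$, then an average of $M$ iid copies of $Y$ exceeds $\mathbb EY+\eta$ with probability at most $e^{-cM}$. Here $c$ depends only on $C,t_0,\eta$. This follows from $e^{tY}\le1+tY+\frac12t^2Y^2e^{t_0Y_+}$ for $0<t\le t_0$.

(ii) Take $Y=-[h(X+D,R)-h(X,R)-S(X,R)D]/d^2$, and define $\nu$ with $b=b'=0$. Since $\langle\Delta,s\rangle=-d^2/2$, (7)–(9) give $\mathbb EY=J/2+O(d)$. They also give $|Y|\le C\nu^4$ and $Y\le\nu^2/(2\sigma_v^2)$, so the Chernoff bound applies.

(iii) Let $-Y$ be one summand of $\imath_T$. Then $\mathbb EY=-I(\alpha_T)$ and $\mathbb Ee^Y=1$. Jensen's inequality and (7) give $-Y\le C(1+X_0^2+X_1^2)$. Hence $\mathbb E[Y^2e^{Y_+/2}]\le C$, uniformly in $T$. ∎

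## APPENDIX B

*Proof of Theorem 1:* Put $\lambda=MJ$ and $\lambda_-=(1-\epsilon)\lambda$. Let $\theta$ and $w$ attain $\Xi(\lambda_-)$. A diagonal term of (6) gives $\Xi(\lambda_-)\ge e^{-\lambda\mu_{\min}^2/2}$, so $M/K\to\infty$.

Fix $\delta$ so small that the error in Lemma 3(i) is at most $\epsilon Jd^2/8$. Let $e^{-\beta}$ be the maximum of $\mathbb E\int\sqrt{p(r|X)p(r|X')}\,dr$ over standard Gaussian pairs with correlation in $[-1,1-\delta^2/2]$. Continuity and the injectivity of $t\mapsto p(\cdot|t)$ give $\beta>0$. Put $\eta=\epsilon\beta/4$.

Call a candidate $\mathcal U'$ *typical* if it passes both of the following tests.

- (T1) $\imath_T(\mathcal U')\ge M(I(\alpha_T)-\eta)$ for all $T\subseteq[K]$.
- (T2) $\mu_i\,g(\mathcal U')_{u'_i}\ge-\lambda\theta_i\mu_i^2$ for all $i$ with $|\mu_i|\le\delta$ and $\theta_i<\frac12$.

Since ML is optimal, it suffices to analyze the decoder that returns the most likely typical candidate.

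*The true support.* By Lemma 3(iii), (T1) fails with probability at most $2^Ke^{-cM}\to0$. For (T2), apply Lemma 3(i) with $\Delta=b'=0$, $b=-\theta_i\mu_ie_{u_i}$ and $d=\theta_i|\mu_i|$. Markov's inequality bounds the probability of failure at rank $i$ by
$$e^{-\lambda\theta_i^2\mu_i^2}(\mathbb Ee^H)^M\le e^{-\lambda_-\theta_i^2\mu_i^2/2}.$$
The bound is trivial if $\theta_i=0$. These bounds sum to at most $\Xi(\lambda_-)\to0$.

For $\mathcal U'\ne\mathcal U$, let $P(\mathcal U')$ be the probability, given $\mathcal U$, that both supports are typical and $\Lambda(\mathcal U')\ge\Lambda(\mathcal U)$. Put $\Delta=s_{\mathcal U'}-s$ and $d=\|\Delta\|$.

*Candidates with $d\le\delta$.* By (2), every deleted or inserted rank has $|\mu_i|\le\delta$. Put $x_i=\frac12-\theta_i$ and
$$b=\sum_{i\in\mathcal D}x_i\mu_ie_{u_i},\qquad b'=\sum_{j\in\mathcal I}x_j\mu_je_{u'_j}.$$
The vectors $\Delta,b,b'$ have norms at most $d$, and their inner products with $s$ are at most $d^2/2$ in absolute value. Write $\sum^*$ for the sum over $\mathcal D$ plus the sum over $\mathcal I$. Then
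$$\langle\Delta,b-b'\rangle=-\textstyle\sum^*x_i\mu_i^2,\qquad\|b+b'\|^2=\sum^*x_i^2\mu_i^2 .$$
On the event defining $P(\mathcal U')$,
$$\tfrac12[\Lambda(\mathcal U')-\Lambda(\mathcal U)]+\langle b,g(\mathcal U)\rangle+\langle b',g(\mathcal U')\rangle\ge-\lambda\textstyle\sum^*x_i\theta_i\mu_i^2 .$$
The left side is a sum of $M$ iid copies of $H$. Moreover, $x_i\theta_i-\frac18-\frac12x_i+\frac12x_i^2=-\kappa(\theta_i)$. Markov's inequality, Lemma 3(i) and (2) give
$$P(\mathcal U')\le\exp\Big(-\lambda\Big[\textstyle\sum^*\kappa(\theta_i)\mu_i^2+\Gamma/8\Big]+\epsilon\lambda d^2/8\Big).$$
The bracket is at least $d^2/8$, so
$$P(\mathcal U')\le e^{-\lambda_-\Gamma/8}\prod_{i\in\mathcal D}w_i\prod_{j\in\mathcal I}w_j .$$
By Lemma 2, these candidates contribute at most $\sum_{\ell\ge1}(120\,\Xi(\lambda_-))^\ell\to0$.

*Candidates with $d>\delta$.* Put $\ell=|\mathcal I|$ and $\alpha=\alpha_{\mathcal I}\ge E_\ell$. By hypothesis, $\ell\log B\le(1-\epsilon)MI(\alpha)$.

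If $I(\alpha)<\beta/2$, the Bhattacharyya bound gives $P(\mathcal U')\le e^{-M\beta}\le B^{-\ell}e^{-M\eta}$.

Suppose instead that $I(\alpha)\ge\beta/2$. The columns indexed by $\mathcal U'\setminus\mathcal U$ are independent of the observations and the other columns. Averaging over them gives $\mathbb Ee^{\imath_{\mathcal I}(\mathcal U')}=1$. By (T1) and Markov's inequality,
$$P(\mathcal U')\le e^{-M(I(\alpha)-\eta)}\le B^{-\ell}e^{-M\eta}.$$

The total contribution of both cases is at most
$$e^{-M\eta}\sum_\ell\binom K\ell\binom{N-K}\ell B^{-\ell}\le e^{-M\eta}\sum_\ell\binom K\ell\frac{K^\ell}{\ell!}\le(2e)^Ke^{-M\eta}\to0 .\qquad∎$$

## APPENDIX C

*Proof of Theorem 2:* Put $\lambda_-=(1-\epsilon)MJ$. Since $Z(\lambda_-)\ge e^{-\lambda_-/(4K)}$, we have $M/N\to\infty$ and $M_1=o(M)$.

We have $\mathbb E[R\phi]=\mathbb E[RX]\,s$ with $\mathbb E[RX]>0$, and $\mathbb E\|R\phi\|^2\le CN$. Thus the first-stage error $z=\hat s-s$ satisfies
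$$\|z\|^2=O_P(N/M_1)=o_P\big(\sqrt{N/M}\big).$$
Condition on $\hat s$, and write $\hat S_m=S(\langle\phi_m,\hat s\rangle,r_m)$ for $m>M_1$. Since $\langle z,s\rangle=-\|z\|^2/2$, Taylor's formula and (7)–(9) give
$$\mathbb E[\hat S_m\phi_m]=-Jz+O(\|z\|^2),\qquad\mathbb E\hat S_m^2=J+O(\|z\|),\qquad\mathbb E\hat S_m^4\le C .$$
The first remainder is bounded in Euclidean norm, by testing against unit vectors.

In a plane containing $s$ and $\hat s$, the component of $\tilde s-s$ is therefore $O(\|z\|^2)+O_P(M^{-1/2})$. The components of the $\phi_m$ orthogonal to this plane are independent of the $\hat S_m$. So the remaining component of $\tilde s$ has squared norm $((M-M_1)J)^{-2}\sum_m\hat S_m^2$ times a $\chi^2_{N-2}$ variable. Altogether,
$$\|\tilde s-s\|^2=(1+o_P(1))\frac N{MJ}.\tag{10}$$

Given $\mathcal U$, the law of $\tilde s$ is invariant under orthogonal maps that fix $s$. Hence $\tilde s=\alpha_1s+\alpha_2\omega$, where $\alpha_2\ge0$ and $\omega$ is uniform on the unit sphere of $s^\perp$, independent of $(\alpha_1,\alpha_2)$. By (10), with probability tending to one, $\alpha_1>0$ and $(N-1)\alpha_1^2\ge\lambda_-\alpha_2^2$. Condition on such values.

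A candidate with $\Delta=s_{\mathcal U'}-s$ and $d=\|\Delta\|$ can be chosen only if $\alpha_2\langle\omega,\Delta\rangle\ge\alpha_1d^2/2$. A cap at height $t\ge0$ on the unit sphere of $\mathbb R^n$ has measure at most $e^{-nt^2/2}$ [16, Lemma 2.2]. The probability of this event is thus at most $e^{-\lambda_-d^2/8}$.

Apply (2) and Lemma 2 with $w_i=e^{-\lambda_-\mu_i^2/8}$. The error probability is at most $o(1)+\sum_{\ell\ge1}(120BZ(\lambda_-))^\ell\to0$. ∎

## APPENDIX D

*Proof of Theorem 3:* Put $\lambda=MJ$, $\lambda_+=(1+\epsilon)\lambda$ and $a_i=\sqrt{\lambda_+}\,|\mu_i|$. Set $u_0=0$ and $u_{K+1}=N+1$. *Gap $i$* consists of the $G_i=u_{i+1}-u_i-1$ positions between $u_i$ and $u_{i+1}$. The vector $(G_0,\dots,G_K)$ is uniform over the nonnegative integer vectors with sum $N-K$. In particular, $\Pr(G_i=k)\le\Pr(G_i=0)=1/B$.

*Step 1: the smallest amplitude.* Let $|\mu_i|=\mu_{\min}$. At least half of all supports have $G_i\ge1$. On these, the map that replaces $u_i$ by $u_i+1$ is injective. By data processing, the Kullback–Leibler divergence between the observation laws of a support and its image is at most $M\mu_{\min}^2/\sigma_v^2$.

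The two error probabilities of any binary test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Ch. 2]. Summing over these pairs gives $P_{err}\ge\frac18e^{-M\mu_{\min}^2/\sigma_v^2}$. Therefore
$$M\mu_{\min}^2\to\infty.\tag{11}$$

*Step 2: the bound $M_0$.* Let $T$ contain the ranks of the $\ell$ smallest magnitudes. Given $(u_i)_{i\notin T}$, the support is uniform over some number $n$ of possibilities. Each $u_i$ with $i\in T$ can move freely into the gap on its right, so $n\ge\prod_{i\in T}(1+G_i)$.

Since $\Pr(1+G_i\le x)\le x/B$, the positive part of $\log(B/(1+G_i))$ has mean at most one. Thus $\log n\ge\ell(\log B-2)$ with probability at least $\frac12$. Some value of $(u_i)_{i\notin T}$ therefore satisfies this inequality and has conditional error at most $2P_{err}$.

Given this value and the matrix, the observations carry information at most $MI(E_\ell)$ about the support. Indeed, their conditional entropy is at most $M$ times that of $R$ given $X_0$, with $\alpha=E_\ell$. Given the whole support, it equals $M$ times that of $R$ given $X$. Fano's inequality now yields
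$$(1-2P_{err})\,\ell\log B\le MI(E_\ell)+3\ell .$$
By Lemma 1 and (11), $MI(E_\ell)/\ell\to\infty$ uniformly in $\ell$. This proves that $(1+\epsilon)M\ge M_0$ eventually.

Taking $\ell=1$, and using Lemma 1, (11) and $\mu_{\min}^2\le1/K$, we also get
$$\min_ia_i\to\infty,\qquad\min_ia_i^2\ge2\log B\ \text{ eventually},\qquad\log N=o(M).\tag{12}$$

*Step 3: reduction to white noise.* Fix $\eta>0$ with $(1+3\eta)^2<1+\epsilon$, and take $\delta$ from Lemma 3(ii). Call a rank *small* if $|\mu_i|\le\delta/2$. Partition the small ranks into blocks according to $\lfloor\lambda_+V_i/8\rfloor$. A single move between ranks $i,j$ of one block has
$$\lambda_+d^2\le a_i^2+a_j^2+8,\tag{13}$$
so $d\le\delta$ eventually. There are at most $N^2$ single moves. By (12), the inequality of Lemma 3(ii) holds for all moves within blocks with probability tending to one.

Let $X_m=\langle\phi_m,s\rangle$, $S_m=S(X_m,r_m)$ and $\hat\lambda=\sum_mS_m^2=(1+o_P(1))\lambda$. The vectors $\phi_m-X_ms$ are independent of the pairs $(X_m,r_m)$. After adjoining an independent Gaussian component along $s$, we can write
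$$g(\mathcal U)=\hat\lambda^{1/2}\xi+\zeta s,\qquad\zeta=\sum_mS_mX_m-\hat\lambda^{1/2}\langle\xi,s\rangle=O_P(\sqrt M),$$
where $\xi\sim\mathcal N(0,I_N)$ is independent of $\mathcal U$.

Let $\mathcal E$ be the event that some single move within a block satisfies
$$\langle\xi,\Delta\rangle\ge(1+3\eta)\sqrt\lambda\,d^2/2.\tag{14}$$
Recall that $\langle s,\Delta\rangle=-d^2/2$. Outside an event of vanishing probability, every move satisfying (14) has strictly larger likelihood than the true support. Hence $\Pr(\mathcal E)\le P_{err}+o(1)\to0$.

*Step 4: independent gaps.* Let $G'_0,\dots,G'_K$ be iid geometric on $\{0,1,\dots\}$, with mean $\bar G=(N-K)/(2K+2)\ge B/8$. By Chebyshev's inequality, their sum is at most $N-K$ with probability $1-O(1/K)$. Given the sum, the vector is uniform.

Adding one to a coordinate, chosen with probability proportional to its value plus one, turns the uniform law with sum $n$ into the uniform law with sum $n+1$. We may therefore couple the two vectors so that $G'_j\le G_j$ for all $j$ with probability $1-o(1)$.

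Generate $\xi$ from independent standard normals, with one variable $\xi_{u_i}$ for each rank and an infinite sequence for each gap. The events below use only the first $G'_j$ variables of gap $j$.

*Step 5: errors within one block.* For a block $\mathcal B$ and $t\in[0,\log B]$, put $\theta_i=\frac12-t/a_i^2$ for $i\in\mathcal B$. By (12), $\theta_i\in[0,\frac12]$. With $w_i=e^{-a_i^2\kappa(\theta_i)}$ and $F(t)=\sum_{i\in\mathcal B}e^{-a_i^2\theta_i^2/2}$, we have
$$\sum_{i\in\mathcal B}e^{-a_i^2(1-\theta_i)^2/2}=e^{-t}F(t),\qquad w(\mathcal B)=e^{-t/2}F(t).$$
Choose the smallest $t$ with $Be^{-t}F(t)\le1$. If there is none, take $t=\log B$. Write $F=F(t)$ and
$$p_{\mathcal B}=\min\{1,F\}\,\min\{1,Be^{-t}F\}.$$

Call $i\in\mathcal B$ *weak* if $-\operatorname{sgn}(\mu_i)\xi_{u_i}\ge\theta_ia_i-1$. Call $j\in\mathcal B$ *right-strong* if one of the first $G'_j$ variables $\xi_n$ of gap $j$ has $\operatorname{sgn}(\mu_j)\xi_n\ge(1-\theta_j)a_j-1$. Define *left-strong* in the same way with gap $j-1$.

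We have $Q(x-1)\ge ce^{-x^2/2}$ for $x\ge0$. Also, $G'_j$ trials with success probability $z$ contain a success with probability $\bar Gz/(1+\bar Gz)$. By independence, $\mathcal B$ contains both a weak and a right-strong rank with probability at least $cp_{\mathcal B}$.

Let $\mathcal E^{\to}_{\mathcal B}$ be the event that $\mathcal B$ contains a weak $i$ and a right-strong $j\ge i$ with
$$\sum_{k=i+1}^j(\mu_{k-1}-\mu_k)\xi_{u_k}\ge0.\tag{15}$$
Condition on the first weak rank $i$ and the last right-strong rank $j$. The variables $\xi_{u_k}$ with $k>i$ remain independent standard normals. So, if $i\le j$, then (15) has conditional probability at least $\frac12$.

Define $\mathcal E^{\leftarrow}_{\mathcal B}$ symmetrically, with a weak $i$, a left-strong $j\le i$, and the sum $\sum_{k=j}^{i-1}(\mu_{k+1}-\mu_k)\xi_{u_k}$. The weak and left-strong indicators have the same joint law as the weak and right-strong indicators. Since either $i\le j$ or $j\le i$,
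$$\Pr(\mathcal E^{\to}_{\mathcal B})+\Pr(\mathcal E^{\leftarrow}_{\mathcal B})\ge cp_{\mathcal B}.\tag{16}$$

Suppose that the coupling succeeds and $\mathcal E^{\to}_{\mathcal B}$ occurs. Replace $u_i$ by the position $n$ that makes $j$ right-strong. This single move has
$$\Delta=-\mu_ie_{u_i}+\mu_je_n+\sum_{k=i+1}^j(\mu_{k-1}-\mu_k)e_{u_k},$$
and hence
$$\sqrt{\lambda_+}\,\langle\xi,\Delta\rangle\ge\theta_ia_i^2+(1-\theta_j)a_j^2-a_i-a_j=\tfrac12(a_i^2+a_j^2)-a_i-a_j .$$
By (12) and (13), the right side is at least $(1-o(1))\lambda_+d^2/2$, uniformly over the blocks. Thus (14) holds for large $N$. The same argument applies to $\mathcal E^{\leftarrow}_{\mathcal B}$.

Since $V_i$ is nondecreasing, the blocks lie in disjoint intervals of ranks. The events $\mathcal E^{\to}_{\mathcal B}$ are therefore independent. Their union has vanishing probability, so the sum of their probabilities vanishes. The same holds for the events $\mathcal E^{\leftarrow}_{\mathcal B}$. By (16), $\sum_{\mathcal B}p_{\mathcal B}\to0$.

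*Step 6: the bound on $\Xi$.* A block for which no $t$ satisfies $Be^{-t}F(t)\le1$ has $p_{\mathcal B}=1$, so eventually there is no such block. Every block then has $F\le Be^{-t}F\le1$, which gives $p_{\mathcal B}=Bw(\mathcal B)^2$.

If $t>0$, continuity gives $Be^{-t}F=1$, and the block contributes $F=p_{\mathcal B}$ to the first term of (6). If $t=0$, it contributes nothing to that term.

At most $4/\delta^2$ ranks are not small. Give them $\theta_i=\frac12$. By (3), (4) and (12),
$$\Xi(\lambda_+)\le11\sum_{\mathcal B}p_{\mathcal B}+32\,\delta^{-4}Be^{-\lambda\delta^2/16}\to0 .\qquad∎$$

## APPENDIX E

*Proof of Theorem 4:* The function $\psi$ is continuous, nondecreasing and homogeneous of degree one. It lies between $2(x+y)$ and $4(x+y)$.

We begin with a lower bound. Suppose that $\Xi(\lambda)\le1/(4e^2)$. Suppose also that $k\ge1$ ranks have $\lambda\mu_i^2\le a^2$ and are divided into at most $k/\rho$ groups, on each of which $\lambda V_i/8$ varies by at most $2$. We claim that
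$$a^2\ge\psi(x,y),\qquad x=\log k,\quad y=\log(\rho B).\tag{17}$$

Put $\theta_*=\min\{\frac12,\sqrt{2x}/a\}$, and take a minimizer in (6). Each of the $k$ ranks with $\theta_i<\theta_*$ contributes at least $1/k$ to $\Xi$. So at least $k/2$ of them have $\theta_i\ge\theta_*$, and hence $w_i\ge e^{-a^2\kappa(\theta_*)}$. By the Cauchy–Schwarz inequality, at least $k\rho/4$ ordered pairs of these ranks share a group. Therefore
$$\Xi(\lambda)\ge\frac{Bk\rho}{4e^2}\,e^{-2a^2\kappa(\theta_*)},$$
which forces $2a^2\kappa(\theta_*)\ge x+y$.

If $\theta_*=\frac12$, this says $a^2\ge4(x+y)\ge\psi(x,y)$. Otherwise it gives $a\ge\sqrt{2x}+\sqrt{2y}$, and we also have $a^2>8x$. The first of these proves (17) when $x\le y$, and the second proves it when $x\ge y$.

(a) By Theorem 3, $\Xi(\lambda)\to0$ for $\lambda=(1+\epsilon)MJ$. At least $\epsilon K/(1+\epsilon)$ ranks have $\mu_i^2\le(1+\epsilon)/K$. Apply (17) to them with groups of size one:
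$$(1+\epsilon)^2MJ/K\ge\psi(\log K-O(1),\log B)=(1-o(1))\,\psi(\log K,\log B).$$
Theorem 3 also gives $(1+\epsilon)M\ge M_0\ge K\log B/I(1)$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Here $E_\ell\ge(1-o(1))\ell/K$ uniformly in $\ell$, so Lemma 1 gives $M_0\sim K\log B/I(1)$. Note that $2\log N\le\Psi\le8\log N$.

For necessity, suppose that $P_{err}\to0$ along a subsequence, and put $\lambda=(1+\epsilon)MJ$. If $\lambda>16K\log N$, then $\lambda\ge K\Psi$. Otherwise $\lambda V_i/8$ varies by at most $2$ on each run. Applying (17) to the runs of length at least $\rho$, for the maximizing $\rho$, gives $\lambda\ge(1-o(1))K\Psi$. Together with the bound $M_0$, this yields $M\ge(1-o(1))M^*$ along the subsequence.

For sufficiency, by Theorem 1 it is enough to show that $\Xi(\lambda)\to0$ whenever $\lambda\ge(1+\epsilon)K\Psi$. Put $a^2=\lambda\mu_{\min}^2$. By homogeneity and uniform continuity of $\psi$ on compact sets, there is a fixed $\eta>0$ such that eventually, for all $\rho$ with $K_\rho\ge1$,
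$$a^2\ge\psi(x,y),\qquad x=\log K_\rho+\eta\log N,\quad y=\log(\rho B).$$
For $\rho=1,2,4,\dots$, give the ranks in runs of length in $[\rho,2\rho)$ the value
$$\theta=\min\Big\{\frac12,\ \frac{\sqrt x}{\sqrt x+\sqrt y}\Big\}.$$
Then $2a^2\kappa(\theta)\ge x+y$, and $a^2\theta^2/2\ge x$ whenever $\theta<\frac12$.

These ranks contribute at most $K_\rho e^{-x}=N^{-\eta}$ to the first term of (6). Their contribution to $B\sum_{\rm runs}w(\text{run})^2$ is at most $2B\rho K_\rho e^{-x-y}=2N^{-\eta}$. Since $\lambda/8\ge\frac14K\log N$, (4) gives $\mathcal Q_\lambda(w)\le11\sum_{\rm runs}w(\text{run})^2$. Hence $\Xi(\lambda)=O(N^{-\eta}\log N)\to0$.

(c) Let $\theta$ and $w$ attain $\Xi(\lambda)$ for $\mu$. The diagonal terms give $B\sum_iw_i^2\le\Xi(\lambda)$. Let $\Xi'$ belong to a rearrangement of $\mu$, and rearrange $\theta$ in the same way. At $2\lambda$ the weights become $w_i^2$. Bounding the kernel by one gives
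$$\Xi'(2\lambda)\le\Xi(\lambda)+B\Big(\sum_iw_i^2\Big)^2\le\Xi(\lambda)+\Xi(\lambda)^2 .$$
The quantity $M_0$ does not depend on the order. Apply Theorem 3 to $\mu$ and Theorem 1 to its rearrangement. ∎
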